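# A DIJKSTRA-BASED SHORTEST PATH ALGORITHM FOR NETWORKS WHOSE NEGATIVE EDGES FORM A SUBGRAPH OF SMALL WIDTH

Claude

*Autonomous unpublished manuscript*

**Abstract** In a conservative network with real lengths, the negative edges form an acyclic subgraph $H$. A. Nakayama and T. Anazawa computed the shortest paths from a source in $O(n_0S(m,n))$ time, where $n_0$ is the number of vertices of $H$ and $S(m,n)=m+n\log n$ is the cost of Dijkstra's method. They also showed that $n_0/2$ iterations suffice when $H$ is an undirected forest. We ask which feature of $H$ governs the cost. Let the width $\mu$ of $H$ be the largest size of a matching contained in a directed cut of $H$. It never exceeds $n_0/2$, and it is at most $p$ if $H$ is a union of $p$ directed paths or stars of any size. We give a deterministic algorithm that runs in $O(\mu\log^2(2\mu)\log n_0\cdot S(m,n))$ time, with no restriction on the nonnegative edges. For bounded width, the factor $n_0$ is thus replaced by $\log n_0$. Conversely, for every $H$, any conservative network with at most $\mu$ negative edges can be embedded, by adding one copy of $H$, in a conservative network whose negative edges form exactly $H$.

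**Keywords:** Combinatorial optimization, shortest path, negative length, Dijkstra's method, directed cut

## 1. Introduction

This paper gives a shortest path algorithm whose running time depends mainly on how the negative edges are arranged, and only logarithmically on how many there are. We first review the known bounds, then state our question and results, and finally fix the notation.

Consider the shortest paths from a source in a digraph with $m$ edges, $n$ vertices, and no negative cycle. For nonnegative lengths, Dijkstra's method takes $O(S(m,n))$ time, where $S(m,n):=m+n\log n$ ([8]). The algorithms that allow negative lengths fall into three groups.

1. *Deterministic algorithms for real lengths.* Besides the $O(mn)$ Bellman–Ford method ([1]), there are methods that repeat Dijkstra's. The number of repetitions is bounded in terms of the vertices incident to negative edges (Nakayama and Anazawa [17], building on Fujishige [9]), the heads of negative edges (Cantone and Faro [3]), or the negative edges on a shortest path (Dinitz and Itzhak [5]).
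2. *Randomized algorithms for real lengths.* A line of work begun by Fineman [7] has reached $m^{1+o(1)}$ time (Hair, Li, Li, and Zhang [12]).
3. *Scaling algorithms for integer lengths at least $-W$.* After Goldberg's algorithm [10], near-linear time was attained by Bernstein, Nanongkai, and Wulff-Nilsen [2], and then deterministically ([11], [15]). The best bounds known to us are $O((m+n\log\log n)\log n\log\log n\log(nW))$ with randomization ([16]) and $O((m+n\log\log n)\log^2 n\log(nW))$ without it ([6]).

Our starting point is the last theorem of [17]. Let $H$ be the subgraph formed by the negative edges, and let $n_0:=|V(H)|$. That theorem lowers the number of iterations from $n_0$ to $n_0/2$ when $H$ is an undirected forest. How much can the shape of $H$ save, and which property of $H$ is responsible? Our answer uses the following quantity. A *directed cut* of $H$ is the set of edges leaving a set $A\subseteq V(H)$ that no edge of $H$ enters. The *width* of $H$ is

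$$\mu=\mu(H):=\max\{|F| : F \text{ is a matching contained in a directed cut of } H\}.$$

Clearly $\mu\le n_0/2$. A directed cut has at most one edge of a directed path, and a matching has at most one edge of a star. Hence $\mu\le p$ whenever $H$ is a union of $p$ subgraphs, each a directed path or a star.

We solve the problem deterministically, for conservative networks with real lengths, in

$$O(\mu\log^2(2\mu)\log n_0\cdot S(m,n))$$

time (Theorem 3.2). The algorithm need not know $\mu$. For bounded width the time is $O((m+n\log n)\log n_0)$. This improves on the bounds of all three groups, including those for integer lengths. In particular, each of the counts in group (1) can be of order $n_0$ even when $H$ consists of two directed paths. For large width, the randomized algorithm of [12] remains faster. We also show that the problem for any prescribed $H$ contains the problem with $\mu(H)$ arbitrary negative edges (Theorem 4.1).

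Several ingredients come from earlier work. Potentials are used as in Johnson [13]. Goldberg [10] removes a whole chain of edges of reduced length $-1$ in one step, which is an integer precursor of our Lemma 2.2. Solving the parts of a network separately and joining them by the method of [5] is the scheme of [2]. The closest algorithm to ours is that of Li [15], which uses overlapping balls around a center. In [2] and [15], integer scaling limits how often a shortest path moves between parts. Here the width does so, which allows real lengths. Two further devices are an approximate potential obtained by averaging (Corollary 2.1), and a way of joining two parts whose recursive calls do not overlap (Lemma 3.3).

A *network* $\mathcal N=(G,l)$ consists of a digraph $G$ and a function $l:E(G)\to\mathbb R$. It is *conservative* if no cycle has negative length. The input digraph is simple, but the networks we construct may have parallel edges. Paths are directed, repeat no vertex, and may consist of a single vertex. We write $d(x,y)$ for the distance from $x$ to $y$, which may be $\infty$. Let $\Upsilon$ be the set of negative edges, assumed nonempty in the input, and let $H:=G[\Upsilon]$ consist of these edges and their ends. If $\mathcal N$ is conservative, then $H$ is acyclic. Logarithms have base 2. We charge unit time for adding, subtracting, or comparing reals, and for multiplying or dividing a real by an integer of size $O(n)$.

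Section 2 places the negative edges on a few paths and finds an approximate potential. Section 3 makes this potential exact. Section 4 proves the converse.

## 2. An Approach That Uses a Chained Network

### 2.1. Feasible potentials

A function $\pi:V(G)\to\mathbb R$ is a *feasible potential* if $\pi(y)\le\pi(x)+l(x,y)$ for every edge $(x,y)$. Equivalently, all *reduced lengths* $l(x,y)+\pi(x)-\pi(y)$ are nonnegative. These inequalities are preserved by pointwise minima and maxima, even if infinite values are allowed. The following facts are standard ([13]).

**Proposition 2.1.** Let $\Lambda:=\sum_{e\in\Upsilon}|l(e)|$.

- (i) $\mathcal N$ is conservative if and only if it has a feasible potential. In that case the *canonical potential* $\pi^*(x):=\min_u d(u,x)$ is feasible and has values in $[-\Lambda,0]$.
- (ii) Given a feasible potential and labels $a:V(G)\to\mathbb R\cup\{\infty\}$, one run of Dijkstra's method computes $\min_u(a(u)+d(u,x))$ for all $x$. If these values are finite, they form a feasible potential. □

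We call the operation in (ii) *propagating* $a$. In particular, once a feasible potential is known, one more run gives the shortest paths from the source.

A path ending at $x$ is *critical* if its length is $\pi^*(x)$. Every vertex is the end of a critical path. If a critical path starts at $u$, its reduced lengths with respect to $\pi^*$ are nonnegative and sum to $\pi^*(u)\le0$. This gives the following.

**Observation** A critical path has length at most $0$ and starts at a vertex with $\pi^*=0$. Each of its edges $(x,y)$ satisfies $\pi^*(y)-\pi^*(x)=l(x,y)$. □

### 2.2. A chained network

**Definition 2.1.** A network is *$p$-chained* if it is given together with at most $p$ vertex-disjoint paths, called *chains*, such that every edge of a chain has nonpositive length and every negative edge lies on a chain. □

**Lemma 2.1.** From a conservative network $\mathcal N$ we can construct, in $O(\mu(m+n)\log n_0)$ time, a conservative $p$-chained network $\mathcal N'$ with $p\le2\mu$ such that

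- (i) $\mathcal N'$ has $O(n)$ vertices, $O(m)$ edges, and at most $2n_0$ negative edges;
- (ii) every feasible potential of $\mathcal N'$ restricts to a feasible potential of $\mathcal N$.

*Proof.* Scan $\Upsilon$ in nondecreasing order of length. Put an edge into a set $M$ unless $M$ already has an edge with the same tail or an edge with the same head. This takes $O(m\log n_0)$ time, and $|M|\le n_0$. Assign each $e'\in\Upsilon$ to an edge $e\in M$ with $l(e)\le l(e')$ that has the same tail or the same head.

Write $e\prec\tilde e$ if $H$ has a path from the head of $e$ to the tail of $\tilde e$. Since $H$ is acyclic, this is a strict partial order. Let $F\subseteq M$ be an antichain. Its tails are distinct, its heads are distinct, and none of its heads is one of its tails. So $F$ is a matching. Let $A$ be the set of vertices from which a tail of $F$ is reachable in $H$. No edge of $H$ enters $A$, and every edge of $F$ leaves $A$. Hence $|F|\le\mu$. By Dilworth's theorem [4], the least number $\omega$ of totally ordered classes into which $M$ can be partitioned is at most $\mu$.

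This number $\omega$ is also the least number of paths of $H$ that cover $M$, and we find such paths as in [14]. Repeatedly take a path with the most uncovered edges of $M$, in linear time by dynamic programming. Each path covers at least a fraction $1/\omega$ of the uncovered edges, so $O(\omega\log n_0)$ paths are taken. Regard them as a flow with lower bound $1$ on $M$, between a source and a sink joined to all vertices of $H$. Decrease it to a minimum flow by one graph search per unit, and decompose the result into $\omega$ paths. Assigning each edge of $M$ to one path through it gives the classes.

Now delete all negative edges from $\mathcal N$ and add the following.

- For each $e=(u,v)\in M$, add four vertices $a_e,b_e,a'_e,b'_e$. Add edges $(a_e,b_e)$ and $(a'_e,b'_e)$ of length $l(e)$, and edges $(u,a_e)$ and $(b'_e,v)$ of length $0$.
- For each $e'$ assigned to $e=(u,v)$, add one edge of length $l(e')-l(e)\ge0$. It is $(b_e,x)$ if $e'=(u,x)$. Otherwise $e'=(x,v)$, and it is $(x,a'_e)$.
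- For consecutive members $e\prec\tilde e$ of a class, add edges $(b_e,a_{\tilde e})$ and $(b'_e,a'_{\tilde e})$ of length $0$.

The first two items are a two-sided form of a common preprocessing step (see [7], [12]). Each class yields one chain on unprimed vertices and one on primed vertices, so we take $p:=2\omega$. Claim (i) is clear. Each deleted edge has been replaced by a path of the same length, which proves (ii).

To see that $\mathcal N'$ is conservative, extend a feasible potential $\pi$ of $\mathcal N$ by

$$\pi(a_e):=\pi(u),\quad \pi(b_e):=\pi(u)+l(e),\quad \pi(a'_e):=\pi(v)-l(e),\quad \pi(b'_e):=\pi(v).$$

Edges of the first kind have reduced length $0$. An edge of the second kind has the same reduced length as $e'$. For the third kind, let $\tilde e=(\tilde u,\tilde v)$. Since $e\prec\tilde e$, we have $\pi(\tilde u)\le\pi(v)$. Therefore $\pi(a_{\tilde e})\le\pi(v)\le\pi(b_e)$ and $\pi(a'_{\tilde e})\le\pi(\tilde u)\le\pi(b'_e)$. □

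### 2.3. An approximate potential

For $0\le\lambda\le1$, let $\mathcal N^\lambda$ be obtained from $\mathcal N$ by multiplying every negative length by $\lambda$. A feasible potential of $\mathcal N^\lambda$ remains feasible when $\lambda$ decreases. The zero function is feasible for $\mathcal N^0$.

**Lemma 2.2.** A feasible potential of a conservative $1$-chained network can be found by one run of Dijkstra's method.

*Proof.* Let the chain be $v_1,\dots,v_r$. Let $a(v_i)$ be its length from $v_1$ to $v_i$, and put $a:=0$ off the chain. Propagate $a$ in $\mathcal N^0$ to obtain $\pi(x)=\min_u(a(u)+d^0(u,x))$, where $d^0$ is the distance in $\mathcal N^0$.

We claim that $\pi(v_j)=a(v_j)$. If $u$ is off the chain, or $u=v_i$ with $i\le j$, then $a(u)\ge a(v_j)$ and $d^0(u,v_j)\ge0$. If $i>j$, conservativeness gives

$$a(v_i)-a(v_j)+d^0(v_i,v_j)\ \ge\ a(v_i)-a(v_j)+d(v_i,v_j)\ \ge\ 0.$$

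This proves the claim, so the edges of the chain have reduced length $0$ in $\mathcal N$. Every other edge has the same length in $\mathcal N$ as in $\mathcal N^0$, where $\pi$ is feasible. □

Thus two runs solve the shortest path problem when $H$ is a single directed path.

**Corollary 2.1.** If $\mathcal N$ is conservative and $p$-chained, then a feasible potential of $\mathcal N^{1/p}$ can be found in $O(pS(m,n))$ time.

*Proof.* For $i=1,\dots,p$, raise to $0$ the negative lengths outside the $i$-th chain, and let $\pi_i$ be given by Lemma 2.2. Put $f:=\frac1p\sum_i\pi_i$. For a nonnegative edge $(x,y)$, every difference $\pi_i(y)-\pi_i(x)$ is at most $l(x,y)$. For a negative edge, one of these differences is at most $l(x,y)$ and the others are at most $0$. Hence $f$ is feasible for $\mathcal N^{1/p}$. □

**Remark** Two chains can already interact many times. Take chains $u_0,\dots,u_r$ and $v_0,\dots,v_r$. For odd $i$, give $(u_{i-1},u_i)$ length $-2$ and $(v_{i-1},v_i)$ length $-1$, and add an edge $(u_i,v_i)$ of length $0$. For even $i\ge2$, do the same with $u$ and $v$ exchanged. The shortest path from $u_0$ to $u_r$ changes chains between every two of its $r$ negative edges.

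## 3. From an Approximate Potential to an Exact One

### 3.1. Main results

The central step doubles the negative lengths that a potential can accommodate.

**Theorem 3.1.** Let $\mathcal N$ be a conservative $p$-chained network with $m$ edges, $n$ vertices, and $k\ge1$ negative edges. Given a feasible potential $f_0$ of $\mathcal N^{1/2}$, we can find a feasible potential of $\mathcal N$ deterministically in $O(p\log(2p)\log(2k)\cdot S(m,n))$ time. □

The proof occupies sections 3.2 and 3.3. The theorem leads to the following algorithm.

**ChainDijkstra**$(\mathcal N,s)$

**Input:** conservative network $\mathcal N$ and source $s$.
**Output:** the distances from $s$, and a shortest path tree on the vertices reachable from $s$.

(S1) Construct the $p$-chained network $\mathcal N'$ of Lemma 2.1.

(S2) Put $\lambda\leftarrow1/p$. Find a feasible potential $\pi$ of $(\mathcal N')^\lambda$ by Corollary 2.1.

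(S3) While $\lambda<1$, put $\lambda\leftarrow\min\{2\lambda,1\}$, apply Theorem 3.1 to $(\mathcal N')^\lambda$ with $f_0:=\pi$, and replace $\pi$ by the result.

(S4) Run Dijkstra's method from $s$ in $\mathcal N$ with the lengths reduced by $\pi$, and convert the distances back.

**Theorem 3.2.** For a conservative network with real lengths, **ChainDijkstra** finds the shortest paths from $s$ deterministically in $O(\mu\log^2(2\mu)\log n_0\cdot S(m,n))$ time.

*Proof.* Each $(\mathcal N')^\lambda$ is conservative and $p$-chained. At each application of Theorem 3.1, the current $\pi$ is feasible for $(\mathcal N')^{\lambda/2}$. There are $\lceil\log p\rceil$ applications, with $p\le2\mu$ and $k\le2n_0$. After the last one, $\pi$ restricts to a feasible potential of $\mathcal N$ by Lemma 2.1 (ii). The costs of (S1), (S2), and (S4) are within the stated bound. □

### 3.2. Preliminaries

For the rest of this section, $\mathcal N$ and $f_0$ are as in Theorem 3.1. We will divide the vertex set recursively, and each part must retain the order of the chains.

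**Definition 3.1.** For $X\subseteq V(G)$, the network $\mathcal N\langle X\rangle$ consists of $X$, the edges with both ends in $X$, and the following additional edges. Whenever a chain leaves $X$ from a vertex $x$ and next returns to $X$ at a vertex $y$, add an edge $(x,y)$ of length $0$. We say that $X$ is *solved* if a feasible potential of $\mathcal N\langle X\rangle$ is known. A *half-potential on $X$* is a feasible potential of $\mathcal N\langle X\rangle^{1/2}$. □

The network $\mathcal N\langle X\rangle$ is again $p$-chained, and $\mathcal N\langle X\rangle\langle Y\rangle=\mathcal N\langle Y\rangle$ for $Y\subseteq X$. Feasible potentials and half-potentials are nonincreasing along chains, so they keep their property when restricted to a subset. Consequently, $\mathcal N\langle X\rangle$ is conservative, every subset of a solved set is solved, and $f_0$ is a half-potential on every set. We write $\pi_X$ for the canonical potential of $\mathcal N\langle X\rangle$.

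Let $\sigma(X):=\sum_{x\in X}(\deg_G(x)+\lceil\log n\rceil)$, so that $\sigma(V(G))=O(S(m,n))$. We store each set as a list in which the vertices of each chain appear together and in order. Then building $\mathcal N\langle X\rangle$ and running Dijkstra's method on it take $O(\sigma(X))$ time.

The following inequality will bound the movement of critical paths. If $\phi:X\to\mathbb R$ is nonincreasing along chains and has its values in an interval of length $h$, then

$$\sum_{(x,y)\text{ negative in }\mathcal N\langle X\rangle}(\phi(x)-\phi(y))\le ph,\tag{1}$$

because each chain contributes at most $h$.

The *rise* of a function along a path is the sum of its increases over the edges of the path, and its *fall* is the sum of its decreases. A half-potential increases only over nonnegative edges, and by at most their lengths.

Our first lemma joins solved sets in the manner of [5].

**Lemma 3.1.** Let $X$ be the union of at most three solved sets $X_i$. Call a path *mixed* if no $X_i$ contains all its vertices. Suppose that no critical path of $\mathcal N\langle X\rangle$ has more than $c$ edge-disjoint mixed subpaths. Then $X$ can be solved in $O((c+1)\sigma(X))$ time.

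*Proof.* Start with the labels $a:=0$ on $X$. In each round, propagate $a$ in every $\mathcal N\langle X_i\rangle$. Then, for every edge $(x,y)$ of $\mathcal N\langle X\rangle$, put $a(y)\leftarrow\min\{a(y),a(x)+l(x,y)\}$. A round takes $O(\sigma(X))$ time. We always have $a\ge\pi_X$, since $\pi_X\le0$ and $\pi_X$ is feasible in all these networks.

Take a critical path. Remove its longest initial subpath that is not mixed, together with the next edge, and repeat. Each removed subpath becomes mixed when its next edge is appended. So the path is divided into at most $c+1$ pieces, each a path of some $\mathcal N\langle X_i\rangle$. By the Observation and induction on $j$, after $j$ rounds we have $a=\pi_X$ on the first $j$ pieces and at the first vertex of the next piece. Hence $a=\pi_X$ after $c+1$ rounds. □

**Lemma 3.2.** Let $f$ be a half-potential on $X$ with values in an interval of length $h$. Along any critical path of $\mathcal N\langle X\rangle$, the rise and the fall of $f$ add up to at most $5ph$.

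*Proof.* A negative edge $(x,y)$ satisfies $|l(x,y)|\le2(f(x)-f(y))$. By (1), the negative edges have total absolute length at most $2ph$. A critical path has length at most $0$, so its nonnegative edges also have total length at most $2ph$. Thus the rise is at most $2ph$. The fall exceeds the rise by at most $h$. □

A critical path may still cross a single level of $f$ many times, in small steps. We therefore choose a level near which little of the network lies, and join the two sides from that level outward.

**Lemma 3.3.** Let $f$ be a half-potential on a nonempty set $Y$, with values in an interval of length $h$. Let $J$ be a nonempty bounded open interval of length $|J|\ge h/K$, where $K\ge1$. In $O(\sigma(Y))$ time we can choose $t\in J$ with the following property. Once

$$Y^-:=\{x\in Y:f(x)\le t\}\quad\text{and}\quad Y^+:=\{x\in Y:f(x)>t\}$$

are solved, $Y$ can be solved in $O(p\log(2K)\,\sigma(Y))$ time.

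*Proof.* Put $J_0:=J$. As long as $f^{-1}(J_i)\ne\emptyset$, divide $J_i$ into four open intervals of equal length. Of the two middle ones, let $J_{i+1}$ be the one whose preimage has the smaller value of $\sigma$. Then $\sigma(f^{-1}(J_i))\le2^{-i}\sigma(Y)$. So the process stops at some $J_j$ with empty preimage, after $O(\sigma(Y))$ time in all. Let $t$ be the midpoint of $J_j$.

If $Y^-$ or $Y^+$ is empty, there is nothing to join. Otherwise $|f(x)-t|\le h$ on $Y$. For every integer $i$, positive or not, put

$$\rho_i:=4^{-i-1}|J|,\qquad Z_i:=\{x\in Y:|f(x)-t|<\rho_i\}.$$

For $0\le i\le j$, the point $t$ lies in the middle half of $J_i$, whose length is $4\rho_i$. Hence $Z_i\subseteq f^{-1}(J_i)$, which gives $\sigma(Z_i)\le2^{-i}\sigma(Y)$ and $Z_j=\emptyset$. On the other hand, $Z_{i_0}=Y$ for $i_0:=-2-\lceil\log K\rceil$.

We solve $Z_{j-1},Z_{j-2},\dots,Z_{i_0}$ in this order, applying Lemma 3.1 to

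$$Z_i=Z_{i+1}\cup(Z_i\cap Y^-)\cup(Z_i\cap Y^+).$$

A mixed path has a vertex $x$ with $|f(x)-t|\ge\rho_i/4$, and it meets both $Y^-$ and $Y^+$. So the rise and the fall of $f$ along it add up to at least $\rho_i/4$. Along a critical path of $\mathcal N\langle Z_i\rangle$ they add up to at most $10p\rho_i$, by Lemma 3.2. Thus we may take $c=40p$. The total time is

$$O\Big(p\sum_{i=i_0}^{j-1}\sigma(Z_i)\Big)=O(p\log(2K)\,\sigma(Y)).\qquad\square$$

Lemma 3.3 is efficient only if the range of $f$ is not much longer than $J$. To arrange this, we apply it inside a ball.

**Definition 3.2.** Fix $X$, and let $d'$ be the distance in $\mathcal N\langle X\rangle^{1/2}$. Put $L:=\Lambda+\max f_0-\min f_0$, with $\Lambda$ as in Proposition 2.1. For $x,y,z\in X$, define

$$D(x,y):=\min\{d'(x,y),\ L+f_0(y)-f_0(x)\},$$

$$B(z,R):=\{x\in X: D(z,x)\le R,\ D(x,z)\le R\}.\qquad\square$$

The second term in $D$ serves only to make it finite. We need three properties.

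- (D1) $D(x,x)=0$, and $D$ satisfies the triangle inequality. Indeed, $D(x,y)+f_0(x)-f_0(y)$ is a distance with respect to nonnegative reduced lengths, truncated at $L$.
- (D2) $D(z,\cdot)$ and $-D(\cdot,z)$ are half-potentials on $X$. They are respectively a minimum and a maximum of two functions satisfying the required inequalities. Each is computed by one run of Dijkstra's method using $f_0$, the second in the reversed digraph.
- (D3) $\pi_X(y)-\pi_X(x)\le D(x,y)$. This holds because $\pi_X$ is a half-potential with values in $[-\Lambda,0]$.

**Lemma 3.4.** Let $z\in X$ and $R>0$. If $B(z,3R)$ and $X\setminus B(z,2R)$ are solved, then $X$ can be solved in $O(p\,\sigma(X))$ time.

*Proof.* Let $Q$ be a critical path of $\mathcal N\langle X\rangle$. An *excursion* is a subpath of $Q$ that starts at some $x\in B(z,2R)$, visits some $y\notin B(z,3R)$, and ends at some $x'\in B(z,2R)$. Put $\psi:=\pi_X-\pi_X(z)$ and $\phi:=\max\{-3R,\min\{3R,\psi\}\}$.

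We claim that $\phi$ rises by at least $R$ along every excursion. By (D3), $|\psi(x)|\le2R$ and $|\psi(x')|\le2R$. There are two cases.

*Case 1: $|\psi|>3R$ at some vertex of the excursion.* If $\psi>3R$ there, then $\phi$ rises by at least $R$ between $x$ and that vertex. If $\psi<-3R$ there, it does so between that vertex and $x'$.

*Case 2: $\phi=\psi$ throughout the excursion.* By the Observation, the rise of $\phi$ equals the total length of the nonnegative edges of the excursion. Since $y\notin B(z,3R)$, either $D(z,\cdot)$ increases by more than $R$ from $x$ to $y$, or $-D(\cdot,z)$ increases by more than $R$ from $y$ to $x'$. Both functions are half-potentials, so this total length exceeds $R$. The claim follows.

By the Observation, $\phi$ decreases along $Q$ only over negative edges. Its fall is therefore at most $6pR$ by (1), and its rise is at most $6pR+6R$. Hence $Q$ has at most $6p+6$ edge-disjoint excursions.

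With respect to the two solved sets, a mixed subpath has a vertex in $B(z,2R)$ and a vertex outside $B(z,3R)$. If $Q$ has $c$ edge-disjoint mixed subpaths, grouping them into consecutive triples gives $\lfloor c/3\rfloor$ edge-disjoint excursions. So $c=O(p)$, and Lemma 3.1 applies. □

It remains to find a ball and a half-potential that divide the negative edges in a balanced way.

**Lemma 3.5.** Suppose that $\mathcal N\langle X\rangle$ has $r\ge10p$ negative edges. In $O(p\,\sigma(X))$ time we can find $z\in X$, $R>0$, and a half-potential $g$ on $X$ such that, with $\varepsilon:=R/(20p)$,

- (i) $|g(x)-g(z)|\le3R$ for all $x\in B(z,3R)$;
- (ii) each of the sets $B(z,R)$, $\{x\in X:g(x)\le0\}$, and $\{x\in X:g(x)>\varepsilon\}$ contains both ends of at least $r/8$ negative edges.

*Proof.* Put $q:=\lfloor r/(10p)\rfloor$. On each chain of $\mathcal N\langle X\rangle$, mark the head of every $q$-th negative edge. Let $T$ be the set of marked vertices, and let $\tau:=|T|$. Then

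$$r-pq<\tau q\le r,\qquad\text{and hence}\qquad 9p<\tau\le20p.\tag{2}$$

Compute $D(u,\cdot)$ and $D(\cdot,u)$ for all $u\in T$. Let $R$ be the least number such that $|B(z,R)\cap T|\ge\tau/2$ for some $z\in T$, and fix such a $z$.

We check that $R>0$. If a marked vertex $x$ precedes a marked vertex $y$ on a chain, then $D(x,y)<0$. By (D1), $0<D(y,x)\le D(y,z)+D(z,x)$, so $x$ and $y$ are not both in $B(z,0)$. Thus $B(z,0)$ has at most $p<\tau/2$ marked vertices.

Let $\Gamma$ be the digraph on $T$ with an edge $(x,y)$ whenever $D(x,y)\le\varepsilon$. The strongly connected component of a vertex $u$ lies in $B(u,(\tau-1)\varepsilon)$, and $(\tau-1)\varepsilon<R$. By the minimality of $R$, every component has fewer than $\tau/2$ vertices. Collect components in reverse topological order until their union $U$ has at least $\tau/4$ vertices. Then $|U|<3\tau/4$, and no edge of $\Gamma$ leaves $U$. Define

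$$g(x):=\min_{u\in U}D(u,x).$$

This is a half-potential by (D2). It satisfies $g\le0$ on $U$ and $g>\varepsilon$ on $T\setminus U$. By (D1) we have $-D(x,z)\le g(x)-g(z)\le D(z,x)$, which proves (i).

Each set in (ii) has at least $\tau/4$ marked vertices. Each is defined by bounds on half-potentials, so it meets every chain in consecutive vertices. Between two successive marked vertices of a chain there are $q$ negative edges. By (2), the number of negative edges inside the set is therefore at least

$$\Big(\frac\tau4-p\Big)q>\frac r4-\frac{5pq}4\ge\frac r8.$$

The work consists of $2\tau$ runs of Dijkstra's method and $O(\tau^2\log\tau+\tau|X|)$ other operations. Since $\tau\le\min\{20p,|X|\}$, this is $O(p\,\sigma(X))$. □

### 3.3. Proof of Theorem 3.1

We call the following procedure with $X=V(G)$.

**Solve**$(X)$

**Input:** nonempty set $X\subseteq V(G)$.
**Output:** feasible potential of $\mathcal N\langle X\rangle$.

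(S1) If $\mathcal N\langle X\rangle$ has fewer than $10p$ negative edges, compute $\pi_X$ directly and return it.

(S2) Find $z$, $R$, $g$, and $\varepsilon$ by Lemma 3.5. Put $Y_1\leftarrow B(z,3R)$.

(S3) Choose three levels by Lemma 3.3.

- (S3.1) For $D(z,\cdot)$ on $Y_1$, choose $t_1\in(R,2R)$. Put $Y_2\leftarrow\{x\in Y_1:D(z,x)\le t_1\}$.
- (S3.2) For $-D(\cdot,z)$ on $Y_2$, choose $t_2\in(-2R,-R)$. Put $Y_3\leftarrow\{x\in Y_2:-D(x,z)>t_2\}$.
- (S3.3) For $g$ on $Y_3$, choose $t_3\in(0,\varepsilon)$. Put $X_1\leftarrow\{x\in Y_3:g(x)\le t_3\}$, $X_2\leftarrow Y_3\setminus X_1$, and $X_3\leftarrow X\setminus Y_3$.

(S4) Call **Solve** for each nonempty set among $X_1,X_2,X_3$.

(S5) Solve $Y_3$, $Y_2$, and $Y_1$, in this order, by Lemma 3.3.

(S6) Solve $X$ by Lemma 3.4, and return the potential.

In (S1) we use the method of [5]. Starting from zero labels, we alternately propagate in $\mathcal N\langle X\rangle^0$ and relax the negative edges. Each round passes one more negative edge of every critical path, so the time is $O(p\,\sigma(X))$.

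Now suppose that there are $r\ge10p$ negative edges. The choices of $t_1$ and $t_2$ give

$$B(z,R)\subseteq Y_3\subseteq B(z,2R).\tag{3}$$

After (S4), both sides $X_1$ and $X_2$ of $Y_3$ are solved, so Lemma 3.3 solves $Y_3$. The sets $Y_2\setminus Y_3$ and $Y_1\setminus Y_2$ are solved because they lie in $X_3$. So Lemma 3.3 next solves $Y_2$, and then $Y_1=B(z,3R)$. By (3), the set $X\setminus B(z,2R)$ also lies in $X_3$. Hence Lemma 3.4 applies in (S6), and the output is correct.

On $Y_1$, each of the three half-potentials in (S3) differs from its value at $z$ by at most $3R$. This follows from (D1) for the first two, and from Lemma 3.5 (i) for $g$. So Lemma 3.3 is used with $h=6R$ and with $K=6$, $6$, and $120p$. Apart from its recursive calls, **Solve**$(X)$ therefore takes $O(p\log(2p)\,\sigma(X))$ time.

Finally, $X_1$ is disjoint from $\{g>\varepsilon\}$, $X_2$ is disjoint from $\{g\le0\}$, and $X_3$ is disjoint from $B(z,R)$. By Lemma 3.5 (ii), each $\mathcal N\langle X_i\rangle$ has at most $7r/8$ negative edges. The depth of the recursion is thus $O(\log(2k))$. Since $X_1,X_2,X_3$ partition $X$, the sets at any one depth are disjoint, and their values of $\sigma$ sum to $O(S(m,n))$. The total time is $O(p\log(2p)\log(2k)\cdot S(m,n))$. □

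## 4. A Converse for Every Prescribed Subgraph

We now show that no other feature of $H$ can make the problem easier than the problem with $\mu(H)$ arbitrary negative edges.

**Theorem 4.1.** Let $H$ be an acyclic digraph without isolated vertices, given with a directed cut that contains a matching of size $k\ge1$. Let $\mathcal N_0=(G_0,l_0)$ be any conservative network with $k$ negative edges. In linear time we can construct a conservative network $\mathcal N$, with $|V(H)|$ more vertices and $|E(H)|+k$ more edges, such that

- (i) the negative edges of $\mathcal N$ form exactly $H$;
- (ii) every feasible potential of $\mathcal N$ restricts to a feasible potential of $\mathcal N_0$.

*Proof.* Let the cut consist of the edges leaving $A$, and let the matching be $(a_j,b_j)$ for $j=1,\dots,k$. Let $e_j=(u_j,v_j)$ be the negative edges of $\mathcal N_0$, and put $\Lambda:=\sum_j|l_0(e_j)|$. Take a topological order of $H$ in which $A$ comes first, and put $\eta(x):=2\Lambda(|A|-i)$ for its $i$-th vertex $x$. Then $\eta\ge0$ on $A$ and $\eta<0$ elsewhere. Over each edge of $H$, $\eta$ decreases by at least $2\Lambda$.

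Add a disjoint copy of $H$ to $G_0$, and replace each $e_j$ by two edges $(u_j,a_j)$ and $(b_j,v_j)$. Define

$$l(u_j,a_j):=\eta(a_j),\qquad l(a_j,b_j):=l_0(e_j)+\eta(b_j)-\eta(a_j),\qquad l(b_j,v_j):=-\eta(b_j).$$

Give every other edge $(x,y)$ of $H$ the length $\eta(y)-\eta(x)+\Lambda<0$, and keep the remaining lengths. Then (i) holds. The path $u_j,a_j,b_j,v_j$ has length $l_0(e_j)$, so (ii) holds.

Extend the canonical potential $\pi$ of $\mathcal N_0$ by $\pi(a_j):=\pi(u_j)+\eta(a_j)$, $\pi(b_j):=\pi(v_j)+\eta(b_j)$, and $\pi:=\eta$ on the rest of $V(H)$. The edges $(u_j,a_j)$ and $(b_j,v_j)$ have reduced length $0$, and $(a_j,b_j)$ has the same reduced length as $e_j$. Any other edge $(x,y)$ of $H$ has reduced length

$$\Lambda+(\pi-\eta)(x)-(\pi-\eta)(y)\ge0,$$

since $\pi-\eta$ has values in $[-\Lambda,0]$. Hence $\mathcal N$ is conservative. □

**Corollary 4.1.** Fix $H$ and $c\ge1$. Suppose that the shortest paths from a source can be found in time $c\,S(m,n)$ in all conservative networks whose negative edges form $H$. Then they can be found in $O(c\,S(m,n))$ time in all conservative networks with at most $\mu(H)$ negative edges, $n\ge|V(H)|$, and $m\ge|E(H)|$. The hidden constant does not depend on $H$.

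*Proof.* We may assume that there is a negative edge. Apply Theorem 4.1, and add a source with edges of length $0$ to all vertices. The negative edges still form $H$, and $S$ grows by at most a constant factor. The distances from the new source restrict to a feasible potential of the given network. One more run of Dijkstra's method finishes the computation. □

This is a reduction and not an unconditional lower bound. For $\mu$ arbitrary negative edges with real lengths, the best deterministic bound of this form known to us is $O(\mu S(m,n))$. Theorem 3.2 attains it, up to logarithmic factors, for every $H$ of width $\mu$.

As an example, we return to the undirected forests of [17], which include both extremes. An arborescence with $b$ leaves is a union of $b$ directed paths. For bounded $b$, it is therefore handled in $O(S(m,n)\log n_0)$ time. Now take a directed path $x_1,\dots,x_r$ and attach an edge $(x_i,y_i)$ to a new vertex $y_i$ for every $i$. These edges form a directed cut and a matching, so this tree has width $r=n_0/2$. By Theorem 4.1, the problem for this tree contains the general problem with $n_0/2$ negative edges.

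## 5. Conclusion

We asked how the subgraph $H$ of negative edges affects the cost of finding shortest paths in a conservative network with real lengths. In terms of its width $\mu$, the problem is solvable deterministically in $O(\mu\log^2(2\mu)\log n_0\cdot S(m,n))$ time, and it contains the problem with $\mu$ arbitrary negative edges. When $H$ is a single directed path, two runs of Dijkstra's method suffice. We do not know whether $O(S(m,n))$ time is possible for two directed paths. It also remains open whether the factor $\log^2(2\mu)$ can be removed.
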